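# A Short Proof of the Sublinear Bound for Power Means in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The power mean of a set $A$ of $n$ points in $\mathbb{R}^d$ minimizes the sum of the $z$-th powers of the distances to the points of $A$. Cohen-Addad, Saulpic, and Schwiegelshohn [NeurIPS '21] proved that $\tilde O(\varepsilon^{-z-3}\log^2 1/\delta)$ uniform samples suffice to find a $(1+\varepsilon)$-approximation with probability $1-\delta$. Woodruff and Yasuda [ICML '24] simplified the argument and found the right exponent. Both proofs use nets to control the sampled cost at all relevant centers at once.

We give a short, self-contained proof without nets. For $z>1$, deleting one sample point barely moves the sample's power mean, and this alone bounds the expected cost. For $z=1$, a classical embedding reduces the problem to a variance computation. The proof also saves a logarithmic factor: for $z\ge2$ it uses $O(\varepsilon^{1-z}\log 1/\delta)$ samples, which is optimal. Separately, the embedding yields coresets of size $2^{O(z)}\varepsilon^{-2}$.

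## 1 Introduction

When a data set is too large to read, one can draw a few random points and optimize over those. We study how many points this takes when the goal is to find a single center. Given a finite multiset $A\subset\mathbb{R}^d$ and a power $z\ge1$, we look for a point $c$ with

$$\mathrm{cost}(c):=\frac1{|A|}\sum_{p\in A}\|p-c\|^z\le(1+\varepsilon)\cdot\mathrm{OPT},\qquad \mathrm{OPT}:=\min_{x\in\mathbb{R}^d}\mathrm{cost}(x).$$

The cases $z=1$ and $z=2$ are the geometric median and the centroid. A few distant points can carry nearly all of the cost, so a small sample cannot even estimate $\mathrm{OPT}$.

Nevertheless, the main theorem of Cohen-Addad et al. (2021) states that $O(\varepsilon^{-z-3}\,\mathrm{polylog}(\varepsilon^{-1})\log^2 1/\delta)$ queries suffice to find such a point with probability $1-\delta$. We prove it in the following stronger form. As in their theorem, $z$ is a constant and only queries are counted.

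**Theorem 1.** *Fix a real $z\ge1$. Let $w=2$ if $z=1$, and $w=\max(1,z-1)$ if $z>1$. For all $\varepsilon,\delta\in(0,1/2]$, Algorithm 1 draws $O(\varepsilon^{-w}\log 1/\delta)$ uniform samples and returns a $(1+\varepsilon)$-approximate power mean with probability at least $1-\delta$. The hidden constant depends only on $z$.*

Our proof does not use coresets. One of its ingredients does, however, give their coreset theorem with the logarithmic factors removed.

**Theorem 2.** *For every $z\ge1$ and $\varepsilon\in(0,1)$, there is a positively weighted subset of $A$ of size at most $\lceil 36^{\lceil z\rceil}\varepsilon^{-2}\rceil$ whose weighted cost is $(1\pm\varepsilon)\,\mathrm{cost}(c)$ for every $c\in\mathbb{R}^d$.*

Tracking $\delta$ in their lower bound instance shows that Theorem 1 is tight for $z\geq2$.

**Theorem 3.** *Let $z\ge2$, $\varepsilon\le1/8$ and $\delta\le1/4$. An algorithm that sees only independent uniform samples and has the guarantee of Theorem 1 needs $\Omega(\varepsilon^{1-z}\log 1/\delta)$ of them.*

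### 1.1 Techniques

Cohen-Addad et al. partition the input into rings around an initial solution and prune the rings using VC-dimension bounds. They analyze each remaining ring by chaining, terminal embeddings and iterative size reduction. Woodruff & Yasuda (2024) give the simplest earlier proof we know that covers all $z$. They use Dvoretzky's theorem to pass to $\ell_z$ regression with multiple responses, and prove a sampling theorem for that problem using a partition by sensitivity and nets.

In both proofs, the hard step is a guarantee for infinitely many centers. For $z>1$ we avoid this step. Draw $s+1$ points and charge each of them its cost to the power mean of the other $s$. In expectation, the average charge equals the true cost of a center computed from $s$ samples. Deleting a point moves the center very little, so the average charge is barely more than the optimal cost of the sample. That cost is at most $\mathrm{OPT}$ in expectation.

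The only geometric fact we need is that, up to constants, the excess cost of a center depends only on its distance to the optimum. The same fact gives high probability: among several independent solutions, it suffices to pick one that is close to most of the others.

This fact fails for $z=1$. In that case we use that Euclidean distances are squared distances in a Hilbert space, where the usual analysis of the centroid applies.

### 1.2 Related Work

**Sublinear Algorithms for Power Means:** Inaba et al. (1994) treated $z=2$, and Bertolotti et al. (2025) determined its optimal dependence on $\delta$. Cohen et al. (2016) treated $z=1$ by stochastic gradient descent. Carmel et al. (2026) obtain a stronger "stable coreset" guarantee for $z=1$, using Dvoretzky's theorem and iterative size reduction. We claim no new rate for these two powers. For general $z$, the bound of Woodruff & Yasuda exceeds ours by a factor $\log\frac1\varepsilon+\log\frac1\delta$.

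**Stability:** Leave-one-out analysis is classical in learning theory (Bousquet & Elisseeff (2002); Shalev-Shwartz et al. (2010)), and Escande (2023) applied stability to barycenters. The closest precedent for our Lemma 3 is Schötz (2025). He uses stability, together with a quadruple inequality and a variance inequality, to bound the expected error of empirical power means in Hadamard spaces for $1<z\le2$. In that range, the lower bound in our Lemma 1 is a case of his variance inequality. Our argument is a deterministic multiplicative comparison, which needs no quadruple inequality and covers every $z>1$.

**Other Borrowed Tools:** The pointwise estimate behind Lemma 1 is standard; see Adil et al. (2019) for a scalar version. Lemma 2 is due to Schoenberg (1938). Lemma 4 uses the energy distance (Székely & Rizzo (2013)) and the usual argument for minimum distance estimators, as in Chérief-Abdellatif & Alquier (2022). Lemma 5 is the selection rule of Nemirovski & Yudin (1983), in the form given by Hsu & Sabato (2016). The sampling step in Theorem 2 is Maurey's method (Pisier (1981)). We prove each of these tools in the form we need.

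### 1.3 Organization

Section 2 analyzes one sample, and Section 3 combines several samples into the algorithm. Section 4 describes the coreset. Appendices A to C contain the entire proof of Theorem 1. Appendices D and E prove the other two theorems and are not needed for it.

### 1.4 Preliminaries

For a nonempty finite multiset $S$, let $\mathrm{cost}(S,c)=\frac1{|S|}\sum_{p\in S}\|p-c\|^z$, and let $\mu_S$ be a minimizer. It is unique for $z>1$. We write $\mu=\mu_A$. A *sample of size $s$* consists of $s$ independent uniform draws from $A$. We assume $\mathrm{OPT}>0$, since otherwise all points coincide and Theorems 1 and 2 are trivial.

Define $G_S(0)=0$ and, for $r>0$,

$$G_S(r)=\frac1{|S|}\sum_{p\in S}r^2\,\big(\|p-\mu_S\|+r\big)^{z-2}.$$

**Lemma 1** (Growth of the Cost). *For every $z>1$ there is a constant $K\ge1$, depending only on $z$, such that for all $S$ and $c$,*

$$K^{-1}\,G_S(\|c-\mu_S\|)\le\mathrm{cost}(S,c)-\mathrm{cost}(S,\mu_S)\le K\,G_S(\|c-\mu_S\|).$$

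**Lemma 2** (Schoenberg). *For $0<\beta<2$ there is a map $\Phi$ from $\mathbb{R}^d$ to a real Hilbert space such that $\Phi(0)=0$ and $\|\Phi(p)-\Phi(c)\|^2=\|p-c\|^\beta$ for all $p,c$.*

## 2 Uniform Sampling

Our main lemma says that the power mean of an unprocessed sample is good in expectation.

**Lemma 3.** *Let $z>1$ and $0<\eta\le1/2$. If $S$ is a sample of size $s\ge Kz\,\eta^{-w}$, then*

$$\mathbb{E}\,\mathrm{cost}(\mu_S)\le(1+4\eta)^z\,\mathrm{OPT}.$$

For $z=1$, take $\Phi$ from Lemma 2 with $\beta=1$, and let $M_S=\frac1{|S|}\sum_{p\in S}\Phi(p)$. A sample is good whenever its embedded centroid $M_S$ is close to $M_A$.

**Lemma 4.** *Let $z=1$, and let $\rho(S,T)$ be the average of $\|p-q\|$ over $p\in S$ and $q\in T$.*

1. *Every $S$ satisfies $\mathrm{cost}(\mu_S)\le\big(\sqrt{\mathrm{OPT}}+2\|M_S-M_A\|\big)^2$.*
2. *A sample $S$ of size $s$ satisfies $\mathbb{E}\|M_S-M_A\|^2\le\mathrm{OPT}/s$.*
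3. *All $S,T$ satisfy $\|M_S-M_T\|^2=\rho(S,T)-\frac12\rho(S,S)-\frac12\rho(T,T)$.*

By item 3, the algorithm never has to compute $\Phi$.

## 3 The Sublinear Algorithm

Given vectors $y_1,\dots,y_k$, let $R_j$ be the least radius such that $\|y_i-y_j\|\le R_j$ for more than $k/2$ indices $i$. We call an index $j$ *central* if it minimizes $R_j$. This depends only on the pairwise distances.

---
**Algorithm 1** Power Mean of the Central Sample

1. Draw $k=\lceil8\ln(1/\delta)\rceil$ independent samples $S_1,\dots,S_k$, each of size $s=\Theta(\varepsilon^{-w})$ as specified in Appendix C.
2. Represent $S_i$ by $y_i=\mu_{S_i}$ if $z>1$, and by $y_i=M_{S_i}$ if $z=1$.
3. Find a central index $j$ and return $\mu_{S_j}$.
---

**Probability Amplification** Choosing a central index turns a bound in expectation into a bound with high probability.

**Lemma 5.** *Let $y_1,\dots,y_k$ be independent random vectors in a normed space, and let $y^*$ be fixed. Suppose that $G\ge0$ is nondecreasing, $\theta>0$, and $\mathbb{E}\,G(\|y_i-y^*\|)\le\theta$ for all $i$. With probability at least $1-e^{-k/8}$, every central index $j$ satisfies*

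$$G\big(\|y_j-y^*\|/3\big)\le4\theta.$$

Theorem 1 follows by taking $G=G_A$ for $z>1$, and $G(r)=r^2$ for $z=1$.

## 4 A Coreset Construction

Translate and scale so that $\mu=0$ and $\mathrm{OPT}=1$. Let $\ell=\lceil z\rceil$ and $\sigma(p)=(1+\|p\|^{z/\ell})^\ell$, and let $L$ be the average of $\sigma$ over $A$. Draw $s$ points independently with probabilities proportional to $\sigma$, and give each drawn point $p$ the weight $L/(s\,\sigma(p))$.

A tensor power of Schoenberg's map writes $\|p-c\|^z$ as an inner product $\langle U(p),W(c)\rangle$. Preserving the cost of every center then amounts to approximating a single vector, the average of $U$ over $A$. Appendix E does this with a second moment bound.

## 5 Conclusion and Future Work

Sublinear approximation of power means follows from a leave-one-out comparison for $z>1$ and a variance computation for $z=1$. We have not tracked the dependence on $z$ in Theorem 1, and it would be interesting to determine the best one. We have also left running time aside. A natural question is whether the fast aggregation methods of Bertolotti et al. extend to all powers.

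## A Proofs of the Standard Tools

*Proof of Lemma 1.* The function $f(v)=\|v\|^z$ is continuously differentiable and strictly convex. We claim that for $h\ne0$ the ratio

$$Q(v,h)=\frac{f(v+h)-f(v)-\langle\nabla f(v),h\rangle}{\|h\|^2\,(\|v\|+\|h\|)^{z-2}}$$

lies between two positive constants that depend only on $z$. The ratio is invariant under scaling and linear isometries, so we may assume $v,h\in\mathbb{R}^2$ and $\|h\|=1$.

On the compact set where $\|v\|\le2$, the claim holds because $Q$ is continuous and positive. If $\|v\|>2$, Taylor's theorem writes the numerator as $\frac12h^\top\nabla^2f(x)h$ for some $x$ between $v$ and $v+h$. This Hessian has eigenvalues $z\|x\|^{z-2}$ and $z(z-1)\|x\|^{z-2}$, and $\frac13(\|v\|+1)\le\|x\|\le\|v\|+1$. The claim follows.

Now set $v=\mu_S-p$ and $h=c-\mu_S$, clear the denominator, and average over $p\in S$. The gradient terms sum to zero because $\mu_S$ is a minimizer. $\square$

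*Proof of Lemma 2.* Regard $L^2(\mathbb{R}^d;\mathbb{C})$ as a real Hilbert space. Let $\Phi(p)$ be the function $\xi\mapsto\kappa\,(e^{i\langle\xi,p\rangle}-1)\,\|\xi\|^{-(d+\beta)/2}$. Then

$$\|\Phi(p)-\Phi(c)\|^2=\kappa^2\int_{\mathbb{R}^d}\frac{2-2\cos\langle\xi,p-c\rangle}{\|\xi\|^{d+\beta}}\,d\xi.$$

The integral converges since $0<\beta<2$. Rotating and rescaling $\xi$ shows that it is a positive constant times $\|p-c\|^\beta$. Choose $\kappa$ to cancel this constant. $\square$

*Proof of Lemma 5.* Call $y_i$ *good* if $G(\|y_i-y^*\|)\le4\theta$. By Markov's inequality, each $y_i$ is good with probability at least $3/4$. By Hoeffding's inequality, more than $k/2$ of them are good with probability at least $1-e^{-k/8}$.

Assume this happens, and let $R$ be the largest distance from a good point to $y^*$. Then $G(R)\le4\theta$. Any two good points are within $2R$ of each other, so a central index $j$ has $R_j\le2R$. More than $k/2$ points lie within $R_j$ of $y_j$, so one of them is good. Hence $\|y_j-y^*\|\le3R$. $\square$

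## B Uniform Sampling

*Proof of Lemma 3.* Let $T=\{p_0,\dots,p_s\}$ be a sample of size $s+1$, and let $c_i$ be the power mean of $T$ with $p_i$ removed. Put $a_i=\|p_i-\mu_T\|$, and let $\bar a$ be the average of the $a_i$. We claim that for every outcome and every $i$,

$$\|c_i-\mu_T\|\le2\eta\,(a_i+\bar a).\tag{1}$$

Write $r=\|c_i-\mu_T\|$, which we may assume is positive, and $b=a_i+\bar a+r$. Moving the center from $\mu_T$ to $c_i$ does not increase the total cost of the points other than $p_i$. So Lemma 1 gives

$$\frac{s+1}{K}\,G_T(r)\le\|p_i-c_i\|^z-a_i^z\le(a_i+r)^z-a_i^z\le z\,r\,b^{z-1}.$$

If $z\ge2$, then $G_T(r)\ge r^z$. If $z<2$, then $t\mapsto t^{z-2}$ is convex and decreasing, so $G_T(r)\ge r^2(\bar a+r)^{z-2}\ge r^2b^{z-2}$. In both cases, dividing by $r\,b^{z-1}$ yields

$$(r/b)^w\le\frac{Kz}{s+1}\le\eta^w.$$

Thus $r\le\eta\,(a_i+\bar a+r)$, which implies (1) because $\eta\le1/2$.

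By (1), we have $\|p_i-c_i\|\le(1+2\eta)a_i+2\eta\bar a$. Minkowski's inequality and the bound $\bar a\le\mathrm{cost}(T,\mu_T)^{1/z}$ now give

$$\frac1{s+1}\sum_{i=0}^s\|p_i-c_i\|^z\le(1+4\eta)^z\,\mathrm{cost}(T,\mu_T)\le(1+4\eta)^z\,\mathrm{cost}(T,\mu).$$

Take expectations. Each $c_i$ is distributed as $\mu_S$ and is independent of $p_i$, so the left side becomes $\mathbb{E}\,\mathrm{cost}(\mu_S)$. The right side becomes $(1+4\eta)^z\,\mathrm{OPT}$. $\square$

*Proof of Lemma 4.* Let $V_S=\frac1{|S|}\sum_{p\in S}\|\Phi(p)-M_S\|^2$. Since $\|p-c\|=\|\Phi(p)-\Phi(c)\|^2$, expanding around $M_S$ gives

$$\mathrm{cost}(S,c)=\|\Phi(c)-M_S\|^2+V_S.\tag{2}$$

In particular, $\mathrm{OPT}=D^2+V_A$ with $D=\|\Phi(\mu)-M_A\|$.

For item 1, let $\Delta=\|M_S-M_A\|$. By (2), the point $\Phi(\mu_S)$ is at least as close to $M_S$ as $\Phi(\mu)$ is. The triangle inequality then gives $\|\Phi(\mu_S)-M_A\|\le D+2\Delta$. Applying (2) to $A$,

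$$\mathrm{cost}(\mu_S)\le(D+2\Delta)^2+V_A\le\big(\sqrt{\mathrm{OPT}}+2\Delta\big)^2.$$

For item 2, independence gives $\mathbb{E}\Delta^2=V_A/s\le\mathrm{OPT}/s$.

For item 3, averaging (2) over $c\in T$ gives $\rho(S,T)=\|M_S-M_T\|^2+V_S+V_T$. In particular, $\rho(S,S)=2V_S$ and $\rho(T,T)=2V_T$. $\square$

## C Proof of Theorem 1

Let $c=\mu_{S_j}$ be the output. Our choice of $k$ ensures $e^{-k/8}\le\delta$.

**The case $z>1$.** Set $\eta=\varepsilon/(32\cdot3^{z+2}K^2z)$ and $s=\lceil Kz\,\eta^{-w}\rceil$. Each summand of $G_A(r)$ has the form $\big(\frac r{a+r}\big)^2(a+r)^z$ with $a\geq0$. Hence $G_A$ is nondecreasing, and $G_A(3r)\le3^{z+2}G_A(r)$.

Since $4\eta z\le1$, we have $(1+4\eta)^z\le1+8z\eta$. Lemmas 1 and 3 therefore give, for every $i$,

$$\mathbb{E}\,G_A(\|\mu_{S_i}-\mu\|)\le K\big(\mathbb{E}\,\mathrm{cost}(\mu_{S_i})-\mathrm{OPT}\big)\le8Kz\eta\cdot\mathrm{OPT}.$$

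By Lemmas 1 and 5, with probability at least $1-\delta$,

$$\mathrm{cost}(c)-\mathrm{OPT}\le3^{z+2}K\,G_A(\|c-\mu\|/3)\le32\cdot3^{z+2}K^2z\eta\cdot\mathrm{OPT}=\varepsilon\cdot\mathrm{OPT}.$$

**The case $z=1$.** Set $s=\lceil(36/\varepsilon)^2\rceil$. By item 2 of Lemma 4, we may apply Lemma 5 with $y^*=M_A$, $G(r)=r^2$ and $\theta=\mathrm{OPT}/s$. With probability at least $1-\delta$, this gives $\|M_{S_j}-M_A\|\le6\sqrt{\mathrm{OPT}/s}$. Item 1 then yields

$$\mathrm{cost}(c)\le(1+\varepsilon/3)^2\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$

In both cases the algorithm makes $ks=O(\varepsilon^{-w}\log1/\delta)$ queries. $\square$

## D Lower Bound

*Proof of Theorem 3.* Let $n=\lfloor(4\varepsilon)^{1-z}\rfloor\ge2$. On the real line, place one point at $1$ and $n-1$ points at $0$. Then $\mathrm{cost}(0)=1/n$, whereas

$$\mathrm{cost}(2\varepsilon)\le(2\varepsilon)^z+\frac{1-2\varepsilon}{n}\le\frac{1-\varepsilon}{n}.$$

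So $0$ is not a $(1+\varepsilon)$-approximation.

When all its $N$ samples are $0$, the algorithm must output $0$ with probability at least $1-\delta$, because it has to succeed when all $n$ points are at $0$. Hence $(1-\delta)(1-1/n)^N\le\delta$, which gives $N\ge(n-1)\ln\frac{1-\delta}{\delta}$. $\square$

## E Coreset Construction

*Proof of Theorem 2.* Use the normalization and notation of Section 4. Take $\Phi$ from Lemma 2 with $\beta=z/\ell\le1$, and define

$$u(p)=\big(\|p\|^\beta,\ \sqrt2\,\Phi(p),\ 1\big),\qquad v(c)=\big(1,\ -\sqrt2\,\Phi(c),\ \|c\|^\beta\big).$$

Then $\langle u(p),v(c)\rangle=\|p-c\|^\beta$, $\|u(p)\|=1+\|p\|^\beta$ and $\|v(c)\|=1+\|c\|^\beta$. The tensor powers $U(p)=u(p)^{\otimes\ell}$ and $W(c)=v(c)^{\otimes\ell}$ therefore satisfy

$$\langle U(p),W(c)\rangle=\|p-c\|^z,\qquad\|U(p)\|=\sigma(p),\qquad\|W(c)\|=\sigma(c).$$

Since $\sigma(p)\le2^{\ell-1}(1+\|p\|^z)$, we have $L\le2^\ell$. Minkowski's inequality and $\mathrm{cost}(c)\ge1$ give $\|c\|\le1+\mathrm{cost}(c)^{1/z}\le2\,\mathrm{cost}(c)^{1/z}$. Hence $\sigma(c)\le3^\ell\,\mathrm{cost}(c)$.

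Let $p_1,\dots,p_s$ be the drawn points. The vectors $Y_i=L\,U(p_i)/\sigma(p_i)$ are independent, have norm $L$, and have mean $\bar U=\frac1{|A|}\sum_{p\in A}U(p)$. Their average $\bar Y$ thus satisfies $\mathbb{E}\|\bar Y-\bar U\|^2\le L^2/s$. Fix an outcome with $\|\bar Y-\bar U\|\le L/\sqrt s$. For every $c$, the Cauchy–Schwarz inequality gives

$$\left|\sum_{i=1}^s\frac{L}{s\,\sigma(p_i)}\|p_i-c\|^z-\mathrm{cost}(c)\right|=\big|\langle\bar Y-\bar U,W(c)\rangle\big|\le\frac{6^\ell}{\sqrt s}\,\mathrm{cost}(c).$$

Taking $s=\lceil36^\ell\varepsilon^{-2}\rceil$ proves the theorem. $\square$
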